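\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,wasysym}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newcommand{\ma}{\text{\male}}
\newcommand{\fe}{\text{\female}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}

\begin{document}
\title{Coexistence and anomalous fluctuations\\ in the spatial Battle of the Sexes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Moran process for the Battle of the Sexes, only cubic terms stabilize the coexistence state. A well-mixed population of size $N$ therefore has the anomalous distribution $\exp(-cNr^4)$, where $r$ is the distance from that state. We determine what replaces this law in space. We consider $K\le\infty$ demes of large size $N$ on any connected network of polynomial growth, started at the coexistence state. Both sexes migrate at the same rate, and the game is any game of matching pennies type under moderate selection. We prove that the mean extinction time is $\exp(\Theta(NK))$, and that infinite networks carry a stationary state with all four strategies. In the (quasi-)stationary regime, the largest probability that a deme deviates by a small amount $r$ is of order $\exp(-\Theta(Nr^2/G(r^2)))$. Here $G$ is the Green function of the migration walk, and the constants do not depend on $N$, $K$ or time. The exponent is $Nr^3$ on a line, $Nr^2/\log(1/r)$ on the square lattice and $Nr^2$ in higher dimensions. On a network of spectral dimension $d<2$ it is $Nr^{4-d}$. The quartic law is thus the zero-dimensional member of a family with critical dimension two.
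\end{abstract}

\section{Introduction}

A central question of evolutionary game theory is whether competing strategies can coexist~\cite{Maynard,Hofbauer}. In a finite population every strategy can be lost by chance. The question is then how long coexistence lasts, and how large the fluctuations are while it does~\cite{Traulsen,RMF}.

The Battle of the Sexes is the basic example of a cyclic conflict between two populations. Coy females favor faithful males, who favor fast females. These favor philanderers, who in turn favor coy females. Cremer, Reichenbach and Frey~\cite{CRF} studied the Moran process for this game in a well-mixed population of $N$ males and $N$ females. Its mixed equilibrium is a center in linear approximation and attracts only at third order. From a Fokker--Planck approximation and simulations, they obtained an extinction time exponential in $N$ and a quasi-stationary distribution $\exp(-cNr^4)$, of width $N^{-1/4}$. No parameter has to be tuned to see this behavior. They closed by pointing to populations arranged in space or on networks, and to the role of fluctuations and correlations there.

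Here we answer this question for subdivided populations. Each vertex of a connected network carries a deme of $N$ males and $N$ females, and both sexes migrate along the edges at a rate $m>0$. The network must have polynomial growth or, if $m$ is small, merely bounded degree. The game may be any game of matching pennies type with moderate selection. Section~\ref{sec:model} gives the precise assumptions. For large $N$, and starting from the equilibrium, we prove two results.

First, one formula describes the fluctuations on all these networks. Let $G(\lambda)$ be the Laplace transform of the return probability of a migrating lineage. Up to constants, in front and in the exponent, the largest probability that a deme is at a small distance $r$ or more from the equilibrium at time $t$ is
\begin{equation}\label{eq:law}
 \exp\left(-\frac{Nr^2}{G(r^2+1/t)}\right).
\end{equation}
This holds as an upper and as a lower bound, for all times from one generation up to $e^{cNK}$, where $K$ is the number of demes (Theorem~\ref{th:law}). At late times it gives the following orders of magnitude.
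\begin{center}
\begin{tabular}{l|l|l}
network & exponent in (\ref{eq:law}) & width\\ \hline
single deme & $Nr^4$ & $N^{-1/4}$\\
line $\mathbb Z$ & $Nr^3$ & $N^{-1/3}$\\
spectral dimension $d<2$ & $Nr^{4-d}$ & $N^{-1/(4-d)}$\\
square lattice $\mathbb Z^2$ & $Nr^2/\log(1/r)$ & $(\log N/N)^{1/2}$\\
$\mathbb Z^d$, $d\ge3$ & $Nr^2$ & $N^{-1/2}$
\end{tabular}
\end{center}
On the line we also show that demes stay synchronized over a length of order $N^{1/3}$.

Second, the extinction time is exponential in the \emph{total} population size $NK$, whatever the shape of the network. On infinite networks, including the line, all four strategies coexist in a stationary state (Theorem~\ref{th:ext}).

Other finite-population studies of this game have concerned well-mixed populations~\cite{Traulsen,Claussen}, or lattice update rules under which strategies cannot be lost~\cite{Szabo}. The closest rigorous results come from statistical mechanics. Fluctuations of order $N^{-1/4}$ at a Hopf point are known for mean-field spin systems~\cite{DPT}, with an analogue for finite-dimensional diffusions~\cite{ADP}. Non-Gaussian limits in space are known for models with a scalar order parameter tuned to criticality~\cite{BPRS,MW,DL}. These are limit theorems on bounded intervals of rescaled time. Moinat and Weber~\cite{Moinat} proved upper tail bounds, essentially $\exp(-cr^3)$ on the line, for scalar stochastic partial differential equations with superlinear damping. Our process is a particle system that oscillates, is irreversible and has absorbing states. Unless the game is symmetric, its drift also has quadratic terms, which are much larger than the cubic damping. We know of no earlier two-sided bounds for such a system that are uniform in time, volume and geometry.

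We use several known ideas. Convex Lyapunov functions and block constructions are the approach to coexistence of Durrett and Neuhauser~\cite{DN,Durrett}, and our path counting is that of Lipschitz percolation~\cite{DDGHS}. Subtracting the response to the noise goes back to~\cite{DPD}. A maximum principle at a scale set by the amplitude is used in~\cite{Moinat}. To these we add a normal form transformation~\cite{Shatah} that is bounded uniformly over all the networks, and a bootstrap that treats all moments at once.

Section~\ref{sec:model} defines the model, and Section~\ref{sec:det} treats its deterministic limit. We prove the law (\ref{eq:law}) in Section~\ref{sec:stoch} and turn to extinction in Section~\ref{sec:ext}.

\section{Stochastic model}\label{sec:model}

Let $x$ be the frequency of philanderers (strategy $A$) among the males of a deme, and $y$ the frequency of fast females (strategy $A$) among its females. The other strategy of each sex is called $B$. The fitnesses $f^\ma_A(y),f^\ma_B(y),f^\fe_A(x),f^\fe_B(x)$ are affine functions. Their averages are $\phi^\ma=xf^\ma_A+(1-x)f^\ma_B$ and $\phi^\fe=yf^\fe_A+(1-y)f^\fe_B$.

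\medskip\noindent\textbf{Assumption on the game.} The four fitnesses are positive on $[0,1]$, and
\[
 f^\ma_A-f^\ma_B=\alpha(y-y^*),\qquad f^\fe_A-f^\fe_B=-\beta(x-x^*)
\]
with $\alpha,\beta>0$ and $0<x^*,y^*<1$. Each of the functions
\[
 \bar f^\ma(y)=x^*f^\ma_A+(1-x^*)f^\ma_B,\qquad \bar f^\fe(x)=y^*f^\fe_A+(1-y^*)f^\fe_B
\]
varies by at most a factor of two on $[0,1]$.

\medskip
This is what we mean by moderate selection. If fitness is $1-\omega+\omega\times\text{payoff}$, the assumption holds for every payoff matrix of matching pennies type once $\omega>0$ is small enough. In the symmetric game of~\cite{CRF}, $\bar f^\ma$ and $\bar f^\fe$ are constant. The assumption then holds on the whole range $0<\omega<1/2$ in which fitness is positive.

The demes are the vertices of a connected graph $V$ with $1\le K\le\infty$ vertices. We write $j\sim i$ for neighbors and $B(i,R)$ for the ball of radius $R$ around $i$. The migration rate is $m>0$.

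\medskip\noindent\textbf{Assumption on the network.} For some $D\ge1$, all degrees are at most $D$, and one of the following holds:
\begin{enumerate}
\item[(i)] $|B(i,R)|\le(1+R)^D$ for all $i$ and $R$;
\item[(ii)] $m\le c_0/(8D)$, where $c_0$ is the constant of Lemma~\ref{lem:lyap}, which depends only on the game.
\end{enumerate}

Both assumptions are in force throughout. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on the game, $m$ and $D$. The same applies to the constants hidden in $\asymp$, and to the meaning of ``$N$ large''.

An individual is replaced by the offspring of a member of its own deme, as in~\cite{CRF}, or by that of a random member of a neighboring deme. Thus $x_i$ increases and decreases by $1/N$ at rates $N\Gamma^\ma_{B\to A}$ and $N\Gamma^\ma_{A\to B}$, where
\begin{align*}
 \Gamma^\ma_{B\to A}&=\frac{f^\ma_A}{\phi^\ma}\,x_i(1-x_i)+m(1-x_i)\sum_{j\sim i}x_j,\\
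 \Gamma^\ma_{A\to B}&=\frac{f^\ma_B}{\phi^\ma}\,x_i(1-x_i)+m\,x_i\sum_{j\sim i}(1-x_j).
\end{align*}
Fitness is evaluated at $(x_i,y_i)$, and the rates for $y_i$ are analogous. The rates are bounded and of finite range, so they define a Feller process also when $K=\infty$~\cite{Liggett}. Time is measured in generations. \emph{At time $0$, every deme is at $(x^*,y^*)$, rounded to the nearest multiples of $1/N$.}

The deviation $u_i=(\tilde x_i,\tilde y_i)=(x_i-x^*,y_i-y^*)$ lies in a closed square $\mathcal Q$. It obeys
\begin{equation}\label{eq:sde}
 du_i=\big[(\Delta u)_i+F(u_i)\big]dt+dM_i,\qquad(\Delta u)_i=m\sum_{j\sim i}(u_j-u_i),
\end{equation}
where $F$ is the adjusted replicator field,
\[
 F(u)=\left(\frac{\alpha x(1-x)\tilde y}{\phi^\ma},\ -\frac{\beta y(1-y)\tilde x}{\phi^\fe}\right).
\]
To describe the martingales $M_i$, label the possible transitions by $a$. Transition $a$ occurs at rate $N\Gamma_a$ and changes the state of a deme $j(a)$ by $\xi_a/N$, where $\xi_a\in\{\pm(1,0),\pm(0,1)\}$. If $\tilde{\mathcal N}_a$ is its compensated counting process, then $M_j=N^{-1}\sum_{j(a)=j}\xi_a\tilde{\mathcal N}_a$. Each $\Gamma_a$ is a bounded Lipschitz function of the states in $B(j(a),1)$.

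The Jacobian $J=F'(0)$ has eigenvalues $\pm\mathrm i\Omega$ with $\Omega>0$. We fix a Euclidean norm $|\cdot|$ on $\mathbb R^2$ for which $J$ is skew. We put $\bar m=mD$, so that $\Delta=\bar m(\mathsf P-1)$ with a symmetric stochastic matrix $\mathsf P$. Finally, $P_s=e^{s\Delta}$ is the transition kernel of the migration walk.

\section{Deterministic dynamics}\label{sec:det}

For $N\to\infty$, Eq.~(\ref{eq:sde}) becomes
\begin{equation}\label{eq:det}
 \partial_tu=\Delta u+F(u).
\end{equation}
We need a Lyapunov function that is convex, so that migration cannot work against it, and whose decay does not stall on the axes $\tilde x\tilde y=0$.

\begin{lemma}\label{lem:lyap}
There is a continuous convex function $b:\mathcal Q\to[0,1]$ with $b(u)\asymp|u|^2$, which equals $1$ exactly on the boundary. In the interior it is smooth and satisfies
\[
 F\cdot\nabla b\le-c_0\,b^2(1-b).
\]
The constants depend only on the game.
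\end{lemma}

\begin{proof}
We start from a Lyapunov function of the classical form~\cite{Maynard,Hofbauer}. Let $H=H_1(x)+H_2(y)$ vanish at the equilibrium, with
\[
 H_1'=\frac{\beta\tilde x}{x(1-x)\bar f^\fe(x)},\qquad H_2'=\frac{\alpha\tilde y}{y(1-y)\bar f^\ma(y)} .
\]
Put $z=\tilde x\tilde y$, and let a dot denote the derivative along $F$. Since $\phi^\ma=\bar f^\ma+\alpha z$ and $\phi^\fe=\bar f^\fe-\beta z$,
\[
 \dot H=-\frac{\alpha\beta\,(\beta\bar f^\ma+\alpha\bar f^\fe)}{\bar f^\ma\bar f^\fe\phi^\ma\phi^\fe}\,z^2\le-cz^2 .
\]
The cubic $q(x)=x(1-x)\bar f^\fe(x)$ is concave on $[0,1]$, because $q''(0)=2\bar f^\fe(1)-4\bar f^\fe(0)\le0$ and $q''(1)=2\bar f^\fe(0)-4\bar f^\fe(1)\le0$. Hence
\[
 H_1''=\beta\,\frac{q-\tilde xq'}{q^2}\ge\frac{\beta q(x^*)}{q^2}\ge c\,(1+H_1'^2).
\]
The same holds for $H_2$.

Next consider $\dot z=\alpha x(1-x)\tilde y^2/\phi^\ma-\beta y(1-y)\tilde x^2/\phi^\fe$. The only common zero of $z$ and $\dot z$ in $\mathcal Q$ is the origin, and the same is true of their quadratic parts. Thus $|u|^2\le C(|z|+|\dot z|)$. Since $|\ddot z|\le C|u|^2$, the derivative of $z\dot z$ satisfies $\dot z^2+z\ddot z\ge\frac12\dot z^2-Cz^2$.

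The function $z\dot z$ is smooth on the closed square. For small $\varepsilon>0$, the function $L=H-\varepsilon z\dot z$ therefore satisfies
\[
 \dot L\le-c|u|^4,\qquad \nabla^2L[\xi,\xi]\ge c_1\big(|\xi|^2+(\nabla L\cdot\xi)^2\big).
\]
It vanishes together with its gradient at the origin, and it tends to infinity at the boundary. So $b=1-e^{-c_1L}$ has all the stated properties.
\end{proof}

Convexity gives
\begin{equation}\label{eq:jensen}
 \nabla b(u_i)\cdot(\Delta u)_i\le(\Delta b(u))_i .
\end{equation}
We also use a local form of Gronwall's inequality. If bounded functions $e_j\ge0$ satisfy $e_j(s)\le\mu_j+C\int_0^s\max_{l\in B(j,1)}e_l$ for $s\le t$, then iteration gives
\begin{equation}\label{eq:gron}
 e_i(t)\le\sum_{n\ge0}\frac{(Ct)^n}{n!}\max_{j\in B(i,n)}\mu_j .
\end{equation}

The next lemma says that one diverse deme restores its surroundings, whatever the state of the rest of the network.

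\begin{lemma}\label{lem:spread}
For every $\delta>0$ there is $T_0\ge1$, depending only on $\delta$, the game, $m$ and $D$, with the following property. If a $\mathcal Q$-valued solution of (\ref{eq:det}) has $b(u_j(0))\le\frac12$ for some $j\in B(i,3)$, then $b(u_i(T_0))\le\delta$.
\end{lemma}

\begin{proof}
By continuous dependence we may assume that all demes start in the interior of $\mathcal Q$, where they then remain. By Lemma~\ref{lem:lyap} and (\ref{eq:jensen}), $g=1-b(u)$ satisfies
\begin{equation}\label{eq:kpp}
 \partial_tg\ge\Delta g+c_0\,g(1-g)^2 .
\end{equation}
We use the comparison principle, as for the hair-trigger effect~\cite{AW}. Dropping the last term shows that $g_l(t+1)\ge\pi(R)g_k(t)$ for $k\in B(l,R)$, where $\pi(R)\in(0,1]$ depends only on $R,m,D$.

There is a radius $R$ such that, for every $l$, the lowest eigenvalue of $-\Delta$ with zero values outside $B(l,R)$ is at most $c_0/8$. In case (ii) take $R=0$. In case (i), suppose that the eigenvalue is larger. Testing with indicator functions of balls gives $|B(l,n+1)|\ge(1+c_0/(8\bar m))|B(l,n)|$ for all $n\le R$. This contradicts (i) when $R$ is large.

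Let $\psi\ge0$ be a corresponding eigenfunction with maximum $1$, extended by zero. Then $\Delta\psi\ge-c_0\psi/8$ on $V$. Hence $\min(\frac12,\gamma e^{c_0t/8})\,\psi$ is a subsolution for (\ref{eq:kpp}), for every $\gamma>0$.

Now fix $R'$ and let $l\in B(i,R')$. At time $1$ we have $g\ge\gamma:=\pi(R+R'+3)/2$ on $B(l,R)$. After a further time that depends only on $\gamma$, we have $g\ge\frac12$ at the maximum point of $\psi$. One time unit later, $g_l\ge\eta_0:=\pi(R)/2$. So $g\ge\eta_0$ on all of $B(i,R')$ at a time $t(R')$, and $\eta_0$ does not depend on $R'$.

Consider finally (\ref{eq:kpp}) with equality. The solution with constant initial value $\eta_0$ exceeds $1-\delta/2$ at some time $s$. By (\ref{eq:gron}), the solution with initial value $\eta_0\mathbf 1_{B(i,R')}$ differs from it at $(i,s)$ by less than $\delta/2$ if $R'$ is large. Take $T_0=t(R')+s$.
\end{proof}

\section{Stochastic description}\label{sec:stoch}

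The network enters the fluctuations through the Green function
\[
 G_i(\lambda)=\int_0^\infty e^{-\lambda s}P_s(i,i)\,ds,\qquad G(\lambda)=\sup_iG_i(\lambda).
\]
We call the network \emph{$\kappa$-homogeneous} if $G_i\ge\kappa G$ for all $i$. Lattices, tori and all other vertex-transitive graphs are $1$-homogeneous. For a given time $t\ge1$, put
\[
 I(r)=\frac{Nr^2}{G(r^2+1/t)},
\]
and define $v_p$ by $I(\sqrt{v_p})=p$, that is,
\begin{equation}\label{eq:v}
 v_p=\frac pN\,G(v_p+1/t).
\end{equation}
This equation has a simple meaning. At squared amplitude $v$, cubic damping acts like linear damping at rate $v$, and linear damping at that rate would produce a variance of order $G(v+1/t)/N$. We write $\|\cdot\|_p$ for the norm of $L^p(\Prob)$.

\begin{theorem}\label{th:law}
Under the assumptions of Section~\ref{sec:model}, there are $c,C,r_0,N_0>0$ such that, for $N\ge N_0$ and every finite $t$ with $1\le t\le e^{cNK}$,
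\begin{align}
 c\,e^{-CI(r)}\le\sup_i\Prob\big(|u_i(t)|\ge r\big)&\le Ce^{-cI(r)} &&\text{for }0<r\le r_0,\label{eq:tail}\\
 c\sqrt{v_p}\le\sup_i\|u_i(t)\|_p&\le C\sqrt{v_p} &&\text{for }2\le p\le cN.\label{eq:mom}
\end{align}
The constants depend only on the game, $m$ and $D$. On a $\kappa$-homogeneous network the bounds hold for each deme $i$ separately, with constants that also depend on $\kappa$.
\end{theorem}

We first collect some facts about $G$. By the spectral theorem, $P_s(i,i)$ is a mixture of functions $e^{-\mu s}$ with $\mu\ge0$. Also $P_s(i,i)\ge e^{-\bar ms}$. Thus $G$ is nonincreasing, $\lambda G(\lambda)$ is nondecreasing, and $1/(\lambda+\bar m)\le G(\lambda)\le1/\lambda$. In particular $G$ is continuous and $v_p$ is well defined. For $k\ge1$ we obtain
\begin{equation}\label{eq:vprop}
 I(kr)\le k^4I(r),\qquad v_p\le v_{kp}\le kv_p,\qquad c\,\frac pN\le v_p\le\sqrt{\frac pN}\quad(p\le N).
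\end{equation}
Moreover, $\sum_jP_s(i,j)^2=P_{2s}(i,i)$ is nonincreasing in $s$, so
\begin{equation}\label{eq:heat}
 \int_0^\tau P_{2s}(i,i)\,ds\asymp G_i(1/\tau),\qquad\int_0^te^{-2\lambda s}P_{2s}(i,i)\,ds\le CG(\lambda+1/t).
\end{equation}

\subsection{Large excursions are rare}

On a large network some demes do lose strategies. We show that such losses do not accumulate.

Given $i$, choose a sequence of $K$ distinct demes $i_1=i,i_2,\dots$ in which consecutive demes are at distance at most three. If $K=\infty$, take an infinite path. If $K<\infty$, use the theorem that the cube of a finite connected graph has a Hamiltonian path between any two vertices~\cite{Karaganis}.

\begin{lemma}\label{lem:block}
For $0<\delta\le\frac12$ there are $c_\delta,N_\delta>0$ such that, for $N\ge N_\delta$, $t\ge0$ and finite $\ell\le K$,
\[
 \Prob\big(b(u_{i_k}(t))>\delta\text{ for all }k\le\ell\big)\le e^{-c_\delta N\ell}+(1+t)e^{-c_\delta NK}.
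\]
The last term is zero if $K=\infty$.
\end{lemma}

\begin{proof}
In this proof constants may depend on $\delta$. For $s<0$ put $u(s)=0$ and $M(s)=-u(0)$. Then (\ref{eq:sde}) holds on the whole time axis. Take $T_0$ from Lemma~\ref{lem:spread} for $\delta/2$. Choose times $t_0<t_1<\dots<t_{n_0}=t$ with spacing $T_0$, such that $t_0<0$ and $n_0\le1+t$.

For $1\le n\le n_0$, call $(j,n)$ \emph{noisy} if $|M_j(s)-M_j(t_{n-1})|>\eta$ for some $s\in[t_{n-1},t_n]$. For $k\le K$, call the cell $(k,n)$ \emph{closed} if $(j,n)$ is noisy for some $j\in B(i_k,R)$. All other cells of $\{1,2,\dots\}\times\mathbb Z$ are \emph{open}.

By (\ref{eq:sde}), the increments of $M_j$ within a block never exceed $C(1+T_0)$. Compare $u$ with the solution of (\ref{eq:det}) started from $u(t_{n-1})$. By (\ref{eq:gron}) and Lemma~\ref{lem:spread}, we can fix $R$ large and $\eta$ small so that the following holds for $k\le K$ and $1\le n\le n_0$:
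\begin{quote}
$(*)$ If $(k,n)$ is open and $b(u_{i_{k'}}(t_{n-1}))\le\delta$ for some $k'$ with $|k'-k|\le1$, then $b(u_{i_k}(t_n))\le\delta$.
\end{quote}

Any $h$ given pairs are all noisy with probability at most $e^{-cNh}$. To see this, note that the jump at time $0$ is $O(1/N)$. So for a noisy pair, one coordinate of $M_j$, taken with one of two signs, gains $\eta'=c\eta$ in the part of the block after time $0$. Fix one of the $4^h$ choices of coordinates and signs. Add up the $h$ increments, each stopped when it reaches $\eta'$. The sum $\Xi$ is the final value of a martingale with jumps of size $1/N$ and total jump intensity at most $CNT_0h$. Hence $\E e^{\theta N\Xi}\le e^{C\theta^2NT_0h}$ for $0<\theta\le1$. A small $\theta$ gives $\Prob(\Xi\ge\eta'h)\le e^{-cNh}$, and the factor $4^h$ is absorbed for large $N$.

Each ball $B(i_k,R)$ has bounded size and meets a bounded number of the others. It follows that any $h$ given cells are all closed with probability at most $\varepsilon^h$, where $\varepsilon=e^{-cN}$.

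We now argue as in~\cite{DDGHS}. Consider paths in $\{0,1,\dots\}\times\mathbb Z$ that start in the column $k=0$. A step $(k,n)\to(k+1,n)$ is allowed if its target is closed. The steps $(k,n)\to(k-1,n\pm1)$ are always allowed. Let $k(n)-1$ be the largest $k$ such that $(k,n)$ can be reached.

A self-avoiding path that ends at $(k,n)$ and has $l$ steps to the left enters $k+l$ distinct closed cells. There are at most $3^{k+2l}$ candidates for such a path. For large $N$, therefore,
\[
 \Prob\big(k(n)>\ell\big)\le\sum_{k\ge\ell}\sum_{l\ge0}3^{k+2l}\varepsilon^{k+l}\le2(3\varepsilon)^\ell .
\]
In particular $k(n)$ is finite almost surely. By construction, $(k(n),n)$ is open and $|k(n)-k(n-1)|\le1$.

At time $t_0$ all demes have $b=0$. If $k(n)\le K$ for all $1\le n\le n_0$, then $(*)$ gives $b(u_{i_{k(n)}}(t_n))\le\delta$ by induction. The event in the lemma thus requires $k(n_0)>\ell$, or $k(n)>K$ for one of these $n$.
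\end{proof}

Take $\ell=1$ and recall that $u$ is bounded. For every $\delta>0$ we obtain $c'_\delta\in(0,1]$ such that, for $N$ large in terms of $\delta$,
\begin{equation}\label{eq:apriori}
 \|u_i(s)\|_p\le\delta\qquad\text{for all }i,\quad p\le c'_\delta N,\quad s\le e^{c'_\delta NK}.
\end{equation}

\subsection{The response to the noise}

\begin{lemma}\label{lem:mart}
Let $H_a(s)$ be real predictable processes with $\sum_a|H_a|\le C$, and let $\Xi(t)=N^{-1}\sum_a\int_0^tH_a\,d\tilde{\mathcal N}_a$. Let $p\ge2$.
\begin{enumerate}
\item[(a)] We have $\displaystyle\|\Xi(t)\|_p^2\le C\frac pN\int_0^t\Big\|\sum_aH_a^2\Big\|_{p/2}ds+C\frac{p^2}{N^2}$.
\item[(b)] Let the $H_a$ be deterministic, and put $\sigma^2=N^{-1}\int_0^t\sum_aH_a^2\,ds$. If $N$ is large, $t\le e^{cNK}$ and $p\le c\min(N,N^2\sigma^2)$, then $\|\Xi(t)\|_p\ge c\sqrt p\,\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
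(a) Put $\zeta(s)=\|\Xi(s)\|_p$ and $h(s)=\|\sum_aH_a^2\|_{p/2}$. The formulas of It\^o and Taylor, with H\"older's inequality, give $(\zeta^p)'\le Cp^2N^{-1}(\zeta+C/N)^{p-2}h$. Whenever $\zeta\ge p/N$, we have $(\zeta+C/N)^{p-2}\le e^C\zeta^{p-2}$, and hence $(\zeta^2)'\le Cph/N$. Integration proves (a).

(b) For $0<\theta\le2N$, the function $\psi_\theta(s)=\E e^{\theta\Xi(s)}\ge1$ satisfies
\[
 \psi_\theta'=\sum_aN\Big(e^{\theta H_a/N}-1-\frac{\theta H_a}N\Big)\E\big[\Gamma_ae^{\theta\Xi}\big]\asymp\frac{\theta^2}N\sum_aH_a^2\,\E\big[\Gamma_ae^{\theta\Xi}\big].
\]
So $\psi_\theta\le e^{C\theta^2\sigma^2}$ on $[0,t]$. We have $\Gamma_a\ge c$ unless $b(u_{j(a)})>\frac12$, and this event has probability at most $e^{-cN}$ by Lemma~\ref{lem:block}. Suppose that $\theta\le N$ and that $\theta^2\sigma^2/N$ is small. By the Cauchy--Schwarz inequality, the event then contributes at most $\frac12$ to $\E e^{\theta\Xi}$. Thus $\E[\Gamma_ae^{\theta\Xi}]\ge c\psi_\theta$, which gives $\psi_\theta(t)\ge e^{c_2\theta^2\sigma^2}$ for a constant $c_2$.

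Our conditions on $p$ allow the choice $c_2\theta^2\sigma^2=p$. The Paley--Zygmund inequality gives
\[
 \Prob\big(\theta\Xi(t)\ge p-\log2\big)\ge\frac{\psi_\theta(t)^2}{4\psi_{2\theta}(t)}\ge e^{-Cp},
\]
and (b) follows.
\end{proof}

\subsection{Averaging the quadratic terms}

Write
\[
 F(u)=Ju+n(u),\qquad n(u)=Q(u,u)+O(|u|^3),\qquad A=\Delta+J,
\]
with $Q$ symmetric and bilinear. The semigroup $e^{sA}=e^{sJ}P_s$ is a contraction on bounded fields. A direct estimate of $Q$ would swamp the cubic damping. The next lemma shows that, because of the rotation, $Q$ accumulates over time only like a cubic term.

For a random field $X$ we write $[X]_p=\sup_{i,\,s\le t}\|X_i(s)\|_p$. For $0\le t_0<t$ and $\lambda\ge0$, put
\[
 S[h]=\int_{t_0}^te^{(t-s)(A-\lambda)}h(s)\,ds,\qquad\tau=\min(t-t_0,1/\lambda).
\]
Then $\|S[h]_i\|_p\le\tau[h]_p$.

\begin{lemma}\label{lem:avg}
Let $X,Y,h_X,h_Y$ be adapted fields bounded by $C$, with
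\[
 dX=(AX+h_X)\,ds+dM,\qquad dY=(AY+h_Y)\,ds+dM .
\]
Let $p\ge2$ and $U\ge\max(1/N,[u]_{2p},[X]_{2p},[Y]_{2p})$. Then, for all $i$,
\[
 \big\|S[Q(X,Y)]_i\big\|_p\le C\Big(U^2+\tau[h_X]_{2p}[Y]_{2p}+\tau U[h_Y]_{2p}+U\sqrt{\frac{p\tau}N}+\frac{\tau U}N+\frac pN\Big).
\]
\end{lemma}

\begin{proof}
Consider bilinear operators $W(X,Y)_i=\sum_{j,k}W_{ijk}(X_j,Y_k)$. They form a Banach space with the norm $\sup_i\sum_{j,k}|W_{ijk}|$, where $|W_{ijk}|$ is the Hilbert--Schmidt norm. This space contains $Q$. Define
\[
 (\mathcal LW)(X,Y)=W(AX,Y)+W(X,AY)-JW(X,Y).
\]
Then $\mathcal L=(\mathcal J-2\bar m)+\bar m(\mathsf P_1+\mathsf P_2)$. Here $\mathsf P_1$ and $\mathsf P_2$ insert $\mathsf P$ into the first and the second argument, and they have norm at most one. The operator $\mathcal J$ collects the three terms with $J$. It acts on each $W_{ijk}$ as a skew map with eigenvalues $\pm\mathrm i\Omega$ and $\pm3\mathrm i\Omega$. Hence
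\[
 \|(\mathcal J-2\bar m)^{-1}\|\le(\Omega^2+4\bar m^2)^{-1/2}<\frac1{2\bar m},
\]
and a Neumann series gives $\|\mathcal L^{-1}\|\le C$. In the same way, $A-\lambda=(J-\lambda-\bar m)+\bar m\mathsf P$ has an inverse of norm at most $C$ on bounded fields.

Let $\Delta$ act on $W$ through the output index $i$. It commutes with $\mathcal L$. Put
\[
 W=(\mathcal L^{-1}+\Delta\mathcal L^{-2}+\Delta^2\mathcal L^{-3})Q,\qquad W'=\mathcal L^{-3}Q .
\]
Both have norm at most $C$, and $(\mathcal L-\Delta)W=Q-\Delta^3W'$. For $\Phi=W(X,Y)$, the product rule now gives
\begin{align*}
 d\Phi-(A-\lambda)\Phi\,ds={}&\big[Q(X,Y)-\Delta^3W'(X,Y)+\lambda\Phi+W(h_X,Y)+W(X,h_Y)\big]ds\\
 &+W(dM,Y_-)+W(X_-,dM)+W(dM,dM).
\end{align*}
Apply $e^{(t-s)(A-\lambda)}$, integrate over $[t_0,t]$, and solve for $S[Q(X,Y)]$. We bound the other terms in $L^p$.

The left side integrates to $\Phi(t)-e^{(t-t_0)(A-\lambda)}\Phi(t_0)$. This and $S[\lambda\Phi]$ are bounded by $CU^2$. The terms with $h_X$ and $h_Y$ give the second and third terms of the claim.

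For the term with $W'$, let $\pi_k$ be the Poisson weights with mean $\bar ms$, and $\pi_{-1}=0$. Then $\Delta P_s=\bar m\sum_k(\pi_{k-1}-\pi_k)\mathsf P^k$. The weights are unimodal, so the absolute row sums of $\Delta P_s$ are at most $2\bar m\max_k\pi_k\le C(1+s)^{-1/2}$. Those of $\Delta^3P_s=(\Delta P_{s/3})^3$ are at most $C(1+s)^{-3/2}$, which is integrable. This term is therefore also bounded by $CU^2$.

The terms $W(dM,Y_-)$ and $W(X_-,dM)$ give integrals as in Lemma~\ref{lem:mart}, with $\sum_a|H_a|\le C$ and $\|\sum_a|H_a|\|_p\le CUe^{-\lambda(t-s)}$. Since $\sum_aH_a^2\le(\sum_a|H_a|)^2$, they contribute at most $C(U\sqrt{p\tau/N}+p/N)$.

Different transitions never occur simultaneously. So the last term is
\[
 W(dM,dM)_i=N^{-2}\sum_aW_{i\,j(a)\,j(a)}(\xi_a,\xi_a)\,\big(d\tilde{\mathcal N}_a+N\Gamma_a(u)\,ds\big).
\]
Its martingale part obeys the previous bound, because $U\ge1/N$. In the remaining part, replacing $\Gamma_a(u)$ by $\Gamma_a(0)$ costs at most $C\tau U/N$. What is left is $S[h]$ for a field $h=O(1/N)$ that does not depend on time. It equals $(A-\lambda)^{-1}(e^{(t-t_0)(A-\lambda)}-1)h=O(1/N)$.
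\end{proof}

\subsection{The upper bound on the moments}

Fix $t\ge1$ and put
\[
 \Theta=\sup_{p\ge2}\frac{[u]_p}{\sqrt{v_p}} .
\]
This is finite, since $u$ is bounded and $v_p\ge v_2>0$. We show that if $\Theta$ exceeds a suitable constant, then $[u]_p\le\frac12\Theta\sqrt{v_p}$ for every $p\ge2$. That contradicts the definition of $\Theta$.

Let $\Lambda\ge1$ be a constant, to be chosen below. Until then, no constant $C$ depends on it. Put $U=\Theta\sqrt{v_p}$, and suppose first that
\begin{equation}\label{eq:case}
 \Theta\ge\Lambda^2,\qquad U\le\Lambda^{-2},\qquad p\le N .
\end{equation}
By (\ref{eq:vprop}), $[u]_{16p}\le4U$. Put $\lambda=\Lambda U^2$, so that $v_p\le\lambda\le U$.

We introduce a copy of the system without noise, which is pulled towards $u$ at rate $\lambda$, as in data assimilation~\cite{AOT}:
\[
 \partial_sw=\Delta w+F(w)+\lambda(u-w),\qquad w(0)=u(0).
\]
The field $w$ is adapted and stays in the interior of $\mathcal Q$. Lemma~\ref{lem:lyap} and convexity give
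\begin{equation}\label{eq:bw}
 \partial_sb(w)\le\Delta b(w)-c_0\,b(w)^2\big(1-b(w)\big)+\lambda\big(b(u)-b(w)\big).
\end{equation}
Dropping the middle term, we find
\[
 b(w(s))\le\frac C{N^2}+\lambda\int_0^se^{-\lambda(s-s')}P_{s-s'}b(u(s'))\,ds' .
\]
Hence $\rho=|u|+|w|$ satisfies $[\rho]_{16p}\le CU$.

\medskip\noindent\emph{The difference $u-w$ is small.} The fields $X=u+w$ and $Y=u-w$ have the form required in Lemma~\ref{lem:avg}, with
\[
 h_X=n(u)+n(w)+\lambda Y,\qquad h_Y=n(u)-n(w)-\lambda Y .
\]
With $t_0=0$, and at any final time $s\le t$,
\[
 Y=Z+S[Q(X,Y)]+S\big[O(\rho^2|Y|)\big],\qquad Z(s)=\int_0^se^{(s-s')(A-\lambda)}dM(s').
\]
Let $q\in\{p,4p\}$. Lemma~\ref{lem:mart}(a), (\ref{eq:heat}) and $\lambda\ge v_p$ give $[Z]_q\le C\sqrt{v_p}$. Furthermore,
\[
 [h_X]_{2q}\le CU^2,\qquad[h_Y]_{2q}\le CU[Y]_{4q},\qquad[\rho^2Y]_q\le CU^2[Y]_{2q},\qquad\tau\le\frac1{\Lambda U^2}.
\]
The last three terms in Lemma~\ref{lem:avg} are at most $C\sqrt{v_p}$, because $p/N\le Cv_p$ and $U\ge\sqrt{v_p}$. Altogether,
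\[
 [Y]_q\le C\big(\sqrt{v_p}+U^2\big)+\frac C\Lambda[Y]_{4q}.
\]
We use this for $q=p$ and for $q=4p$, together with $[Y]_{16p}\le CU$. By (\ref{eq:case}), both $\sqrt{v_p}$ and $U^2$ are at most $U/\Lambda^2$. We obtain
\begin{equation}\label{eq:Y}
 [Y]_p\le CU/\Lambda^2 .
\end{equation}

\medskip\noindent\emph{The field $w$ is small.} On $\mathcal Q$, the function $b$ is a quadratic form plus $O(|u|^3)$. So (\ref{eq:bw}) implies
\[
 \partial_sb(w)\le\Delta b(w)-c_0\,b(w)^2+E,\qquad E=C\big(\lambda\rho|Y|+\lambda\rho^3+\rho^6\big).
\]
By (\ref{eq:case}) and (\ref{eq:Y}), $[E]_{p/2}\le CU^4/\Lambda$. For every $\mu>0$ we have $-c_0b^2\le-\mu b+\mu^2/(4c_0)$. The maximum principle therefore gives
\[
 [b(w)]_{p/2}\le\frac C{N^2}+\frac\mu{4c_0}+\frac{[E]_{p/2}}\mu .
\]
Choose $\mu=U^2/\sqrt\Lambda$, and note that $1/N\le C\sqrt{v_p}\le CU/\Lambda^2$. This yields $[w]_p\le CU\Lambda^{-1/4}$.

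\medskip
Together with (\ref{eq:Y}), we have shown $[u]_p\le CU\Lambda^{-1/4}$. We now fix $\Lambda$ so large that this is at most $U/2$.

It remains to treat the values of $p$ not covered by (\ref{eq:case}). Apply (\ref{eq:apriori}) with $\delta=\Lambda^{-2}/2$, assuming $t\le e^{c'_\delta NK}$ and $N$ large. If $p\le c'_\delta N$ and $U>\Lambda^{-2}$, then $[u]_p\le\delta\le U/2$. If $p>c'_\delta N$, then $v_p\ge c$. Since $u$ is bounded, $[u]_p\le U/2$ holds as soon as $\Theta$ exceeds a constant.

A large $\Theta$ thus leads to the announced contradiction. Hence
\begin{equation}\label{eq:upper}
 [u]_p\le C\sqrt{v_p}\qquad\text{for all }p\ge2 .
\end{equation}

\subsection{The lower bound and the tails}

Let $2\le p\le N$ and $0<\tau\le t$. With $\lambda=0$ and $t_0=t-\tau$,
\begin{equation}\label{eq:window}
 u(t)=e^{\tau A}u(t-\tau)+Z+S[n(u)],\qquad Z=\int_{t-\tau}^te^{(t-s)A}dM(s).
\end{equation}
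Apply Lemma~\ref{lem:avg} with $X=Y=u$. By (\ref{eq:upper}) and (\ref{eq:vprop}),
\begin{equation}\label{eq:rem}
 \big\|S[n(u)]_i\big\|_p\le C\Big(v_p+\tau v_p^{3/2}+\sqrt{\tau v_p\,p/N}\Big).
\end{equation}
The first term in (\ref{eq:window}) is the conditional expectation of the sum of the first two, given the past at time $t-\tau$. Conditional expectation contracts $L^p$, so
\begin{equation}\label{eq:half}
 \|u_i(t)\|_p\ge\tfrac12\|Z_i\|_p-\big\|S[n(u)]_i\big\|_p .
\end{equation}

Let $0<\varepsilon<1$ and $p\le\varepsilon^4N$, so that $v_p\le\varepsilon^2$. Take $\tau=\min(t,\varepsilon/v_p)\ge1$, and put $\Sigma^2=(p/N)G(1/\tau)$. Since $1/\tau\le(v_p+1/t)/\varepsilon$ and $1/\tau\le1$, we have
\[
 \Sigma^2\ge\varepsilon v_p,\qquad\Sigma^2\ge c\,p/N .
\]
The right side of (\ref{eq:rem}) is therefore at most $C(\varepsilon\sqrt{v_p}+\sqrt{\varepsilon p/N})\le C\sqrt\varepsilon\,\Sigma$.

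Let $i$ be any deme with $G_i(1/\tau)\ge\kappa G(1/\tau)$. For $\kappa=\frac12$ such a deme always exists. The first coordinate of $Z_i$ is an integral as in Lemma~\ref{lem:mart}(b), with $\sum_aH_a^2\asymp P_{2(t-s)}(i,i)$ for $s\in[t-\tau,t]$. By (\ref{eq:heat}), $\sigma^2\asymp G_i(1/\tau)/N\ge c/N$. For small $\varepsilon$ the lemma applies and gives $\|Z_i\|_p\ge c\sqrt\kappa\,\Sigma$.

Fix $\varepsilon$ small in terms of $\kappa$. Then (\ref{eq:half}) gives $\|u_i(t)\|_p\ge c_3\sqrt{v_p}$, with $c_3\in(0,1]$ depending also on $\kappa$. This proves (\ref{eq:mom}), including its version for homogeneous networks.

For the upper bound in (\ref{eq:tail}), let $C_3\ge1$ be the constant in (\ref{eq:upper}), and put $p=I(r/(eC_3))\ge cI(r)$. If $p\ge2$, Markov's inequality gives $\Prob(|u_i(t)|\ge r)\le(C_3\sqrt{v_p}/r)^p=e^{-p}$. If $p<2$, the bound is trivial.

For the lower bound, put $p=\max(2,I(2r/c_3))\le2+CI(r)$. Since $I(r)\le CNr^2$ for $r\le1$, we have $p\le\varepsilon^4N$ when $r\le r_0$ and $N$ is large. For $i$ as above, $\|u_i(t)\|_p\ge2r$. The Paley--Zygmund inequality, (\ref{eq:upper}) and (\ref{eq:vprop}) give
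\[
 \Prob\big(|u_i(t)|\ge r\big)\ge(1-2^{-p})^2\left(\frac{\|u_i(t)\|_p}{\|u_i(t)\|_{2p}}\right)^{2p}\ge e^{-Cp}.
\]
This completes the proof of Theorem~\ref{th:law}.\qed

\subsection{Dimension and correlations}

For a single deme, $G(\lambda)=1/\lambda$ and $I(r)=Nr^2(r^2+1/t)$. Up to constants, this proves the quartic tail found in~\cite{CRF}. It also shows that the width saturates after a time of order $\sqrt N$, earlier than the time of order $N$ anticipated there.

Suppose next that the network has spectral dimension $d$, in the sense that $P_s(i,i)\asymp s^{-d/2}$ for all $i$ and $s\ge1$. For small $\lambda$,
\[
 G(\lambda)\asymp\lambda^{d/2-1}\quad(d<2),\qquad G(\lambda)\asymp\log(1/\lambda)\quad(d=2),\qquad G(\lambda)\asymp1\quad(d>2).
\]
Inserting this into $I(r)$ and (\ref{eq:v}) gives the table in the introduction. For $d<2$ and late times, a deviation of $R$ times the width has probability $\exp(-\Theta(R^{4-d}))$ for large $R$, uniformly as $N\to\infty$. The rescaled fluctuations then have no Gaussian limit.

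The theorem also covers crossovers. On a ring of $K$ demes, $G(\lambda)\asymp1/(K\lambda)+\lambda^{-1/2}$ for small $\lambda$. At late times $I(r)\asymp N\min(Kr^4,r^3)$. The ring thus has the width of one well-mixed population of size $NK$ as long as $K\lesssim N^{1/3}$. The same length governs the correlations on the line.

\begin{corollary}
On $\mathbb Z$, for $N$ large, $t\ge N^{2/3}$ and $i\ne j$,
\[
 \E|u_i(t)-u_j(t)|^2\asymp\frac{\min(|i-j|,N^{1/3})}N .
\]
\end{corollary}

\begin{proof}
Here $v_2\asymp N^{-2/3}$. Put $\ell=\min(|i-j|,N^{1/3})$, and use (\ref{eq:window}) with $\tau=\varepsilon\sqrt{\ell N}$. For fixed $\varepsilon<1$ and large $N$ we have $1\le\tau\le t$ and $\sqrt\tau\ge\sqrt\varepsilon\,\ell$. By (\ref{eq:rem}), the remainder has $L^2$ norm at most
\[
 C(N^{-2/3}+\tau/N)=C\big(N^{-2/3}+\varepsilon\sqrt{\ell/N}\big).
\]
Lemma~\ref{lem:mart} and the Fourier representation of $P_s$ give
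\[
 N\|Z_i-Z_j\|_2^2\asymp\int_0^\tau\big(P_{2s}(i,i)-P_{2s}(i,j)\big)ds\asymp\min(|i-j|,\sqrt\tau).
\]
Thus $\|Z_i-Z_j\|_2\ge c\varepsilon^{1/4}\sqrt{\ell/N}$. The lower bound follows as in (\ref{eq:half}), for small $\varepsilon$ and large $N$.

For $|i-j|>N^{1/3}$, the upper bound is contained in (\ref{eq:mom}). Otherwise we use $\sum_k|P_\tau(i,k)-P_\tau(j,k)|\le C\ell/\sqrt\tau$. With $\varepsilon$ now fixed, the first term of (\ref{eq:window}) contributes at most $C\ell\tau^{-1/2}N^{-1/3}\le C\sqrt{\ell/N}$ to $\|u_i-u_j\|_2$. The other two terms obey the same bound.
\end{proof}

\section{Extinction time}\label{sec:ext}

Let $T$ be the first time at which one of the four strategies is absent from the whole network.

\begin{theorem}\label{th:ext}
Let the assumptions of Section~\ref{sec:model} hold, and let $N\ge N_0$. The constants $N_0,c,C$ depend only on the game, $m$ and $D$.
\begin{enumerate}
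\item[(a)] If $K<\infty$, then $\Prob(T\le e^{cNK})\le e^{-cNK}$ and $e^{cNK}\le\E T\le e^{CNK}$.
\item[(b)] If $K=\infty$, there is a stationary distribution under which all four strategies are present almost surely. If the network is $\kappa$-homogeneous, every deme satisfies (\ref{eq:tail}) and (\ref{eq:mom}) under this distribution, with $1/t$ replaced by $0$. In this last statement the constants, including $N_0$, also depend on $\kappa$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) A lost strategy does not return. So $T\le t$ implies $b(u_i(t))=1$ for all $i$. Lemma~\ref{lem:block} with $\ell=K$ gives $\Prob(T\le t)\le(2+t)e^{-cNK}$. This proves the first claim and the lower bound on $\E T$, with a smaller $c$.

For the upper bound, follow the total number of philanderers. Migration increases and decreases it at the same rate, $Nm\sum_i\sum_{j\sim i}x_i(1-x_j)$. The rates of increase and decrease within a deme differ by a bounded factor. Given the past, each change is therefore a decrease with probability at least $c$.

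As long as both male strategies are present, either some deme contains both, or two neighboring demes are fixed for different ones. In both cases changes occur at rate at least $c$. From any state, extinction thus happens within the next $NK$ changes with probability at least $c^{NK}$. Hence $\E T\le CNKc^{-NK}\le e^{CNK}$.

(b) The state space is compact and the process is Feller. So the time averages of the law of $u(t)$ have a limit point as $t\to\infty$, and this limit is stationary~\cite{Liggett}. Bounds that involve finitely many demes pass to the limit.

By Lemma~\ref{lem:block}, the demes $i_1,\dots,i_\ell$ all have $b>\frac12$ with stationary probability at most $e^{-cN\ell}$. Letting $\ell\to\infty$, we see that almost surely some deme has $b\le\frac12$. That deme contains all four strategies. The last statement follows from Theorem~\ref{th:law} and the continuity of $G$.
\end{proof}

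The time range in Theorem~\ref{th:law} is therefore optimal up to the constant in the exponent.

\section{Conclusions}

The cubic damping of the Moran process is enough to maintain diversity in a subdivided population. Under the assumptions of Section~\ref{sec:model} and for large demes, coexistence lasts for a time exponential in the total population size. On infinite networks it is permanent, even in one dimension.

The size of the fluctuations depends on the geometry, but only through the Green function of migration. The flat quartic distribution of a well-mixed population is the case of dimension zero. Below dimension two the fluctuations remain non-Gaussian, with exponents fixed by the spectral dimension. In two dimensions they are enhanced by a logarithm, and above two their width and tails have the usual Gaussian order. None of this requires a symmetric payoff matrix.

Our bounds determine exponents and scales. They do not give the constants in the exponents or a limiting distribution, and we have not shown that the stationary state is unique. The proofs also leave open small demes, migration rates that differ between the sexes, and fast migration on networks of exponential growth.

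\begin{thebibliography}{99}
\bibitem{Maynard} J.~Maynard Smith, \emph{Evolution and the Theory of Games} (Cambridge University Press, 1982).
\bibitem{Hofbauer} J.~Hofbauer, K.~Sigmund, \emph{Evolutionary Games and Population Dynamics} (Cambridge University Press, 1998).
\bibitem{Traulsen} A.~Traulsen, J.C.~Claussen, C.~Hauert, Phys. Rev. Lett. \textbf{95}, 238701 (2005).
\bibitem{RMF} T.~Reichenbach, M.~Mobilia, E.~Frey, Nature \textbf{448}, 1046 (2007).
\bibitem{CRF} J.~Cremer, T.~Reichenbach, E.~Frey, \emph{Anomalous finite-size effects in the Battle of the Sexes}, arXiv:0709.0225.
\bibitem{Claussen} J.C.~Claussen, \emph{Drift reversal in asymmetric coevolutionary conflicts: Influence of microscopic processes and population size}, arXiv:0712.4224.
\bibitem{Szabo} G.~Szab\'o, L.~Varga, I.~Borsos, Phys. Rev. E \textbf{89}, 042820 (2014).
\bibitem{DPT} P.~Dai Pra, D.~Tovazzi, \emph{The dynamics of critical fluctuations in asymmetric Curie--Weiss models}, arXiv:1703.07572.
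\bibitem{ADP} M.~Aleandri, P.~Dai Pra, \emph{Long time fluctuations at critical parameter of Hopf's bifurcation}, arXiv:2409.01270.
\bibitem{BPRS} L.~Bertini, E.~Presutti, B.~R\"udiger, E.~Saada, Theory Probab. Appl. \textbf{38}, 586 (1993).
\bibitem{MW} J.-C.~Mourrat, H.~Weber, Comm. Pure Appl. Math. \textbf{70}, 717 (2017).
\bibitem{DL} B.~Dagallier, C.~Landim, \emph{Critical dynamical fluctuations in reaction-diffusion processes}, arXiv:2505.20008.
\bibitem{Moinat} A.~Moinat, H.~Weber, \emph{Local bounds for stochastic reaction diffusion equations}, arXiv:1808.10401.
\bibitem{DN} R.~Durrett, C.~Neuhauser, Ann. Probab. \textbf{22}, 289 (1994).
\bibitem{Durrett} R.~Durrett, \emph{Mutual invadability implies coexistence in spatial models}, Mem. Amer. Math. Soc. \textbf{156}, no.~740 (2002).
\bibitem{DDGHS} N.~Dirr, P.W.~Dondl, G.R.~Grimmett, A.E.~Holroyd, M.~Scheutzow, Electron. Commun. Probab. \textbf{15}, 14 (2010).
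\bibitem{DPD} G.~Da Prato, A.~Debussche, Ann. Probab. \textbf{31}, 1900 (2003).
\bibitem{Shatah} J.~Shatah, Comm. Pure Appl. Math. \textbf{38}, 685 (1985).
\bibitem{Liggett} T.M.~Liggett, \emph{Interacting Particle Systems} (Springer, 1985), Chapter~I.
\bibitem{AW} D.G.~Aronson, H.F.~Weinberger, Adv. Math. \textbf{30}, 33 (1978).
\bibitem{Karaganis} J.J.~Karaganis, \emph{On the cube of a graph}, Canad. Math. Bull. \textbf{11}, 295 (1968).
\bibitem{AOT} A.~Azouani, E.~Olson, E.S.~Titi, J. Nonlinear Sci. \textbf{24}, 277 (2014).
\end{thebibliography}

\end{document}
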